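\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\vwsp}{\textsc{Valued WSP}\xspace}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\title{Tropical Rank and the Valued Workflow Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steps of a workflow must be assigned to users, and sometimes every assignment breaks some rule.
The \emph{valued workflow satisfiability problem} (\vwsp) asks for an assignment whose violations cost least.
It is known to be fixed-parameter tractable (FPT) when the constraints ignore the identities of the users.
In this paper, we also allow constraints whose cost is read from a table indexed by arbitrary attributes of the users.
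The parameter is the number of steps plus the total arity of these constraints.
We classify all languages of tables that are closed under taking subtables.
If the tables of each arity have bounded \emph{tropical rank}, then \vwsp is FPT.
Otherwise, it has no FPT algorithm that only adds, subtracts and compares weights, assuming the non-uniform version of $\mathrm{FPT}\ne\mathrm{W[1]}$, and it is W[1]-hard in the usual sense if the language uses finitely many weights.
Our main tool is a polynomial-time procedure that shortlists users for a step.
The shortlist contains a best user however the other steps are assigned, and its length is bounded in terms of the number and ranks of the tables involved.
Finally, for binary constraints and additive authorisation weights, we prove a finer dichotomy, in the same model and under the same assumption: what matters is the treewidth of the graph formed by the constraints of high rank.
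\end{abstract}

\section{Introduction}\label{sec:intro}

An organisation that automates a business process must decide who performs each of its steps.
An authorisation policy says which users may perform which steps, and constraints rule out certain combinations of choices.
The workflow satisfiability problem (WSP) asks whether all these rules can be respected at once.
The number $k$ of steps is usually far smaller than the number $n$ of users, so Wang and Li~\cite{WaLi10} proposed looking for fixed-parameter tractable (FPT) algorithms.

Crampton, Gutin and Karapetyan~\cite{CrGuKa15} introduced \vwsp, in which rules may be broken at a price and the cheapest plan is sought.
They solved it in time $2^{k\log k}$, up to a polynomial factor, when all constraints are \emph{user-independent}.
Such a constraint sees only which steps share a user.

Many risks, however, depend on who the users are.
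The risk that two users collude may grow with their closeness in the reporting hierarchy, and also with their closeness in an unrelated hierarchy of sites and offices.
Particular pairs of users may have conflicts of interest, each with its own price.
Handing a task to a different department may have a cost.
For the decision problem, several tractable families of user-dependent constraints are known~\cite{CrCrGuJoRa13,CrGaGuJoWa15,KaGu21}.
We ask the general question for the valued problem: which cost functions can be added to the model of~\cite{CrGuKa15} without losing tractability?

We study this question for \emph{attribute constraints}, which read attributes of the assigned users and look up a cost in an explicitly given table.
Let $\ell$ be the total arity of these constraints.
The answer turns out to be an invariant from tropical linear algebra.
The \emph{tropical rank} of a matrix is the largest order of a square submatrix whose assignment problem has a unique optimum~\cite{DeSaSt05}.
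Our algorithms use a related quantity, the \emph{exchange rank}, which we show to be bounded exactly when the tropical rank is.
Penalties for closeness in a hierarchy have bounded rank, as do arbitrary penalties on a conflict graph that excludes a fixed complete bipartite subgraph.
Penalties for changing department do not.

Our main contributions are the following.
\begin{itemize}
\item For a step involved in $d$ cost matrices of exchange rank at most $\rho$, we compute in polynomial time a list of $(2d)^{O(d\rho)}$ users that always contains a best user for that step (Theorem~\ref{thm:short}).
Lists of length $2^{\Omega(d\rho)}$ are sometimes necessary.
\item We solve \vwsp with attribute constraints of exchange rank at most $\rho$ in time $2^{k\log k}(\ell+1)^{O(\rho\ell)}$, up to a polynomial factor (Theorem~\ref{thm:fpt}).
Arbitrary user-independent constraints and set-authorisation weights may be present.
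The case $\ell=0$ is the theorem of~\cite{CrGuKa15}.
\item For every language of tables closed under taking subtables, we show that bounded tropical rank in each arity is exactly the condition for tractability with parameter $k+\ell$ (Theorem~\ref{thm:dich}).
The lower bound concerns algorithms that only add, subtract and compare weights, and assumes that \textsc{Clique} has no circuits of FPT size.
For languages with finitely many weights, it is ordinary W[1]-hardness.
\item For binary constraints and additive authorisation weights, we classify simultaneous restrictions on the tables and on the constraint graph, with the same closure condition, model and assumption.
The problem is tractable exactly when the constraints of high rank form graphs of bounded treewidth (Theorem~\ref{thm:hybrid}).
\end{itemize}

Section~\ref{sec:back} defines the problem and the two ranks.
Section~\ref{sec:solve} contains the algorithm, and Sections~\ref{sec:dich} and~\ref{sec:hybrid} contain the two classifications.
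We end with related work and some open questions.

\section{Background and Problem Statement}\label{sec:back}

We first recall \vwsp and add attribute constraints to it.
We then fix the model of computation and introduce the ranks.
We write $[p]$ for $\{1,\dots,p\}$, and $\log$ denotes the logarithm to base~2.

\subsection{Valued WSP}

Let $S$ be a set of $k$ steps and $U$ a set of $n$ users.
A \emph{plan} is a function $\pi:S\to U$.
Its \emph{pattern} is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$, called \emph{blocks}.
Weights in an instance are non-negative rationals.

The model of~\cite{CrGuKa15} has two sources of cost.
The \emph{set-authorisation} weight $\omega(T,u)$ is paid when $T$ is the set of steps given to user $u$, with $\omega(\emptyset,u)=0$.
It is \emph{additive} if $\omega(T,u)=\sum_{s\in T}\omega(s,u)$ for a given table of weights $\omega(s,u)$.
The user-independent constraints, of which there may be any number, contribute a weight $w_0(\pi)$ that depends only on the pattern of $\pi$.
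As in~\cite{CrGuKa15}, we assume that $\omega$ and $w_0$ can be evaluated in polynomial time.

\begin{df}
A \emph{table} of arity $a$ is a function $f:D_1\times\dots\times D_a\to\Q_{\ge0}$, where the $D_i$ are finite non-empty sets, given by listing its entries.
An \emph{attribute constraint} $c$ consists of a table $f$, steps $s_1,\dots,s_a$, not necessarily distinct, and \emph{attribute maps} $\alpha_i:U\to D_i$.
Its weight is
\[
 w_c(\pi)=f\bigl(\alpha_1(\pi(s_1)),\dots,\alpha_a(\pi(s_a))\bigr).
\]
A \emph{language} is a set of tables.
It is \emph{hereditary} if it is closed under restricting the sets $D_i$ to non-empty subsets and renaming their elements.
\end{df}

Every weighted constraint can be written in this form, by taking each $\alpha_i$ to be the identity.
The language restricts the kinds of rule that may be used, while the attributes are data and are unrestricted.
This is a valued form of the model of Jonsson \emph{et al.}~\cite{JoLaVlWa25}.

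\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textsc{Valued WSP}$(\Gamma)$\\
\emph{Input:} Steps $S$, users $U$, weights $\omega$ and $w_0$, and a list $C$ of attribute constraints with tables in $\Gamma$.\\
\emph{Output:} A plan $\pi$ minimising $w(\pi)=w_0(\pi)+\sum_{u\in U}\omega(\pi^{-1}(u),u)+\sum_{c\in C}w_c(\pi)$.
\end{minipage}}
\end{center}

We write $\ell$ for the sum of the arities of the constraints in $C$, and $|W|$ for the size of an instance $W$.

\subsection{Fixed-Parameter Tractability}

Unless we say otherwise, the parameter is $k+\ell$.
(Proposition~\ref{prop:k} shows that $k$ alone admits no new tractable cases.)
Thus an algorithm is FPT if it runs in time $g(k+\ell)|W|^{O(1)}$ for some function~$g$.
We do not require $g$ to be computable, although it is whenever the relevant bounds on rank are.
See~\cite{Cygan15} for background on parameterised complexity and treewidth.

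A language could be made tractable artificially, by padding its tables with extremely long numbers.
To exclude this, we call an algorithm \emph{strong} if it uses weights only by adding them, subtracting them and testing signs.
In measuring a strong algorithm, each such operation takes one step and each weight counts as one symbol of the input.
All our algorithms are strong.
The numbers they form have polynomial length, so the same time bounds hold when weights are written in binary.

\textsc{Clique} asks whether a graph on $N$ vertices has a clique on $\kappa$ vertices, and is W[1]-complete with parameter $\kappa$.
By \emph{non-uniform} $\mathrm{FPT}\ne\mathrm{W[1]}$ we mean the assumption that it has no Boolean circuits of size $g(\kappa)N^{O(1)}$, for any $g$.

\subsection{Tropical Rank and Exchange Rank}

A square matrix $A$ is \emph{tropically non-singular} if exactly one permutation $\sigma$ minimises $\sum_iA(i,\sigma(i))$.
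The \emph{tropical rank} $\tau(M)$ is the largest order of a tropically non-singular submatrix of $M$.

\begin{df}
Two cells $(x,y)$ and $(x',y')$ of a matrix $M$ are \emph{locked} if
\[
 M(x,y)+M(x',y')<M(x,y')+M(x',y).
\]
A \emph{locked set} is a set of pairwise locked cells.
The \emph{exchange rank} $\rho(M)$ is the largest size of a locked set.
\end{df}

Informally, two pairs of users are locked if exchanging partners would increase their total cost.
Locked sets are a weighted analogue of the fooling sets of communication complexity~\cite{KuNi97}.
Locked cells lie in different rows and different columns.
Deleting or repeating rows or columns does not increase $\rho$.
Adding a constant to a row or a column changes neither rank.

For a table $f$ and $I\subseteq[a]$, let $f_I$ be $f$ regarded as a matrix with rows $\prod_{i\in I}D_i$ and columns $\prod_{i\notin I}D_i$.
We put $\rho(f)=\max_I\rho(f_I)$ and $\tau(f)=\max_I\tau(f_I)$.
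Here are some examples.

\begin{enumerate}
\item \emph{A choice of policies.}
Call a table \emph{separable} if it is a sum of functions of single arguments.
The pointwise minimum of $m$ separable tables has $\rho\le m$, because two cells at which the same table attains the minimum are not locked.
In particular, a fixed penalty for leaving a union of $m$ Cartesian products has $\rho\le m+1$.

\item \emph{Conflicts of interest.}
Let $M$ be non-negative, with no $q\times q$ submatrix whose entries are all positive.
For locked cells, one of $M(x,y')$ and $M(x',y)$ is positive.
Hence a locked set of size $p$ spans a $p\times p$ submatrix with at least $\binom p2$ positive entries, and the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KoSoTu54} bounds $p$ in terms of $q$.

\item \emph{Closeness in a hierarchy.}
Let $M(x,y)$ be the weight of the lowest common ancestor of nodes $x$ and $y$ in a rooted tree whose weights do not decrease away from the root.
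Then $\rho(M)\le3$.
Indeed, $M$ is a non-negative combination of indicators that $x$ and $y$ both lie in the subtree of a given node.
So, for locked cells, the paths $x\to y$ and $x'\to y'$ traverse some edge, and hence their whole intersection, in opposite directions.
The $p$ paths of a locked set therefore share a node.
Of any two, one enters this node along the edge by which the other leaves, and no two enter along the same edge.
Thus $\binom p2\le p$.
Separation of duty is the case of a star.

\item \emph{Unbounded rank.}
On $[N]\times[N]$, the matrix $|x-y|$ and the indicators of $x\ne y$ and of $x>y$ all have tropical rank $N$.
\end{enumerate}

Let $R(p)$ be the least integer such that every $9$-colouring of the $4$-element subsets of $[R(p)]$ has a monochromatic set of size $p$.

\begin{prop}\label{prop:ranks}
Every matrix $M$ satisfies $\tau(M)\le\rho(M)<R(5\tau(M)+7)$.
\end{prop}

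\begin{proof}
The cells of a unique optimal assignment are pairwise locked, so $\tau\le\rho$.
For the other bound, let $r=\tau(M)+1$ and suppose that there are $R(5r+2)$ pairwise locked cells $(x_i,y_i)$.
We find a tropically non-singular submatrix of order $r$, a contradiction.

Put $A(i,j)=M(x_i,y_j)-M(x_i,y_i)$.
Then $A(i,i)=0$, and $A(i,j)+A(j,i)>0$ for $i\ne j$.
Let
\[
 \Delta(i,i';j,j')=A(i,j')+A(i',j)-A(i,j)-A(i',j').
\]
Colour each quadruple $i<i'<j<j'$ by the signs of $\Delta(i,i';j,j')$ and $\Delta(j,j';i,i')$.
Take a monochromatic set and renumber it $0,1,\dots,5r+1$.

Suppose the first sign is non-zero, and consider rows $1,\dots,r$ and columns $r+1,\dots,2r$.
If the sign is positive, every assignment except the order-preserving one is improved by an exchange.
If it is negative, the same holds for the order-reversing one.
Either way we are done.
The second sign is treated symmetrically, so assume that both are zero.
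The quadruples $0<i<j<5r+1$ then give numbers $a_i,b_i,a'_i,b'_i$ such that
\[
 A(i,j)=a_i+b_j,\qquad A(j,i)=a'_j+b'_i\qquad(1\le i<j\le5r).
\]

Suppose that $2r$ indices $i_1<\dots<i_{2r}$ satisfy $a_i+b_i\le0$, and put $B(i,j)=A(i,j)-a_i-b_j$.
For $i<j$ among these indices, $B(i,j)=0$ and
\[
 B(j,i)=A(i,j)+A(j,i)-(a_i+b_i)-(a_j+b_j)>0.
\]
The submatrix of $B$ with rows $i_1,i_3,\dots$ and columns $i_2,i_4,\dots$ is zero on and above its diagonal and positive below it, so it is tropically non-singular.
The case of $2r$ indices with $a'_i+b'_i\le0$ is symmetric.

In the remaining case, there are $r$ indices with both $a_i+b_i>0$ and $a'_i+b'_i>0$.
It suffices to show that every directed cycle through two or more of them has positive weight, since the identity is then the unique optimum on these indices.
If $i<j<h$ or $i>j>h$, then $A(i,j)+A(j,h)>A(i,h)$.
By taking such shortcuts, we may assume that the cycle alternates, say $v_1<p_1>v_2<p_2>\dots>v_1$.
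With subscripts read cyclically, its weight is
\[
 \sum_t\bigl(a_{v_t}+b_{p_t}+a'_{p_t}+b'_{v_{t+1}}\bigr)=\sum_t\bigl(A(v_t,p_t)+A(p_t,v_t)\bigr)>0.\qedhere
\]
\end{proof}

\section{Solving Valued WSP with Constraints of Bounded Rank}\label{sec:solve}

Section~\ref{sec:comm} proves a lemma about elections.
Section~\ref{sec:short} uses it to shortlist users for one block, and Section~\ref{sec:plans} combines the shortlists with the enumeration of patterns.

\subsection{Committees}\label{sec:comm}

In any election there is a small committee such that few voters prefer any one candidate to all its members.
This is a theorem of Jiang, Munagala and Wang~\cite{JiMuWa20}, who obtain size $O(q)$ in the notation below.
We need a deterministic construction that only compares scores, so we prove a weaker bound by iterative reweighting, in the manner of Clarkson~\cite{Cl95}.

\begin{lem}\label{lem:comm}
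Suppose we are given a finite set $V$ of voters, a finite non-empty set $Y$ of candidates, scores $p:V\times Y\to\Q$ and an integer $q\ge1$.
In time polynomial in $|V|$, $|Y|$ and $q$, we can find a non-empty $K\subseteq Y$ with $|K|\le512q^3$ such that, for every $y\in Y$,
\[
 \bigl|\{v\in V: p(v,y)>\max_{z\in K}p(v,z)\}\bigr|\le|V|/q.
\]
\end{lem}

\begin{proof}
We may assume $V\ne\emptyset$.
Let $\gamma=1/(16q)$ and $J=\lceil\log(2|Y|)\rceil/\gamma$.
Give every candidate mass $1$, and perform $J$ rounds as follows.
In round $i$, let $\theta_i(v)$ be the largest $\theta$ such that the candidates with $p(v,y)\ge\theta$ carry at least a fraction $\gamma^2$ of the mass.
Those with $p(v,y)>\theta_i(v)$ carry less than this fraction.
Let $e_i(y)$ be the fraction of voters with $p(v,y)>\theta_i(v)$.
The mass-weighted average of $e_i$ is at most $\gamma^2$, so the candidates with $e_i(y)>\gamma$ carry at most a fraction $\gamma$ of the mass.
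Double their masses.

The final total mass is at most $|Y|(1+\gamma)^J\le2^{3\gamma J}$.
Hence each $y$ is doubled at most $3\gamma J$ times, and the average of $e_i(y)$ over the rounds is at most $4\gamma$.
Let $\theta(v)$ be a median element of $\theta_1(v),\dots,\theta_J(v)$.
If $p(v,y)>\theta(v)$, then $p(v,y)>\theta_i(v)$ in at least half of the rounds.
Therefore, for every $y$,
\begin{equation}\label{eq:few}
 |\{v:p(v,y)>\theta(v)\}|\le8\gamma|V|=|V|/(2q).
\end{equation}

Say that $z$ \emph{pleases} $v$ if $p(v,z)\ge\theta(v)$.
Choose a round uniformly at random, and then a candidate in proportion to its mass in that round.
This candidate pleases any given voter with probability at least $\gamma^2/2$.
So, in any set of voters, some candidate pleases a fraction at least $\gamma^2/2$.
Choosing at most $\lceil2\gamma^{-2}\ln(2q)\rceil\le512q^3$ candidates greedily, we obtain a set $K$ that pleases all but $|V|/(2q)$ voters.
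A pleased voter who prefers $y$ to every member of $K$ is counted in~\eqref{eq:few}.
\end{proof}

\subsection{Shortlists}\label{sec:short}

Let $X,Y_1,\dots,Y_d$ be finite non-empty sets, where $d\ge1$.
Given $M_0:X\to\Q$ and matrices $M_j:X\times Y_j\to\Q$, define
\[
 F(x,y)=M_0(x)+\sum_{j=1}^dM_j(x,y_j),\qquad y\in Y_1\times\dots\times Y_d.
\]
We call $y$ a \emph{context}.
A \emph{shortlist} is a subset of $X$ that contains a minimiser of $F(\cdot,y)$ for every context $y$.

\begin{thm}\label{thm:short}
There is a deterministic polynomial-time algorithm that, given $M_0,M_1,\dots,M_d$, returns a shortlist of size at most $(2^{15}d^4)^{2d\rho}$, where $\rho=\max_{j\in[d]}\rho(M_j)$.
The algorithm is not given $\rho$, and the polynomial does not depend on $d$ or $\rho$.
\end{thm}

There are too many contexts to enumerate.
Moreover, deciding whether a given $x$ is ever a minimiser is a multi-dimensional knapsack problem, since a loss in one matrix may be offset by a gain in another.
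We will not decide it.
Instead, committees will give us an element $x$ such that half of its rivals lose to it somewhere in a small product of contexts.

Fix a linear order on $X$.
We say that $x$ \emph{beats} $v$ at $y$ if $F(x,y)<F(v,y)$, or if $F(x,y)=F(v,y)$ and $x<v$.
The \emph{winner} at $y$ is the element that beats all others.
We will use the following observation twice.
\begin{equation}\label{eq:mono}
 \text{If $x$ beats $v$ at $y$ and $F(v,z)-F(x,z)\ge F(v,y)-F(x,y)$, then $x$ beats $v$ at $z$.}
\end{equation}

\begin{algorithm}[htb]
\caption{Recursive procedure $\mathit{search}(L,C_1,\dots,C_d)$.}\label{alg:search}
\KwIn{A set $L\subseteq X$ and, for each $j\in[d]$, a locked set $C_j$ of $M_j$}
\ForEach{$x\in L$}{
  $Y_j(x)\gets\{y\in Y_j:(x,y)\text{ is locked with every cell of }C_j\}$, for each $j$\;
  \If{every $Y_j(x)$ is non-empty}{
    For each $j$, obtain $K_j(x)\subseteq Y_j(x)$ from Lemma~\ref{lem:comm}, with voters $L\setminus\{x\}$, scores $M_j(v,y)-M_j(x,y)$ and $q=2d$\;
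    $E(x)\gets\{v\in L\setminus\{x\}:x\text{ beats }v\text{ at some }z\in K_1(x)\times\dots\times K_d(x)\}$\;
    Declare $x$ a \emph{pivot} if $|E(x)|\ge(|L|-1)/2$\;
  }
}
\If{there is a pivot}{
  Choose one pivot $x$ and output it\;
  $\mathit{search}(L\setminus(E(x)\cup\{x\}),C_1,\dots,C_d)$\label{line:half}\;
  \ForEach{$j\in[d]$ and $z_j\in K_j(x)$}{
    $\mathit{search}(L,C_1,\dots,C_j\cup\{(x,z_j)\},\dots,C_d)$\label{line:lock}\;
  }
}
\end{algorithm}

The procedure is shown in Algorithm~\ref{alg:search}.
To test whether $v\in E(x)$, we maximise $F(v,z)-F(x,z)$ one coordinate at a time.
Thus a single call takes polynomial time.
By the definition of $Y_j(x)$, the set enlarged in line~\ref{line:lock} gains a new cell and remains locked.

\begin{lem}\label{lem:count}
Let $Q=2^{12}d^4$ and $D=d\rho-\sum_j|C_j|$.
The call $\mathit{search}(L,C_1,\dots,C_d)$ terminates and, together with its descendants, makes at most $\sqrt{|L|}\,(8Q)^D$ outputs, counted with repetition.
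\end{lem}

\begin{proof}
Each $C_j$ is locked, so $D\ge0$.
We use induction on $|L|+D$.
If there is no pivot, there is nothing to prove.
Otherwise $|L|\ge1$ and $D\ge1$.
The call in line~\ref{line:half} at least halves $|L|$, and each of the at most $d\cdot512(2d)^3=Q$ calls in line~\ref{line:lock} decreases $D$ by one.
So the number of outputs is at most
\[
 1+\sqrt{|L|/2}\,(8Q)^D+Q\sqrt{|L|}\,(8Q)^{D-1}
 \le\Bigl(\frac18+\frac1{\sqrt2}+\frac18\Bigr)\sqrt{|L|}\,(8Q)^D
 \le\sqrt{|L|}\,(8Q)^D.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:correct}
Let $x^*$ be the winner at a context $y^*$.
Suppose that $x^*\in L$ and that, for each $j$, the cell $(x^*,y^*_j)$ is locked with every cell of $C_j$.
Then $\mathit{search}(L,C_1,\dots,C_d)$ or one of its descendants outputs $x^*$.
\end{lem}

\begin{proof}
We use induction on the recursion tree.
First we show that $x^*$ is a pivot.
We have $y^*_j\in Y_j(x^*)$ for every $j$.
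By Lemma~\ref{lem:comm}, for each $j$, all but a fraction $1/(2d)$ of the elements $v\in L\setminus\{x^*\}$ have some $z_j\in K_j(x^*)$ with
\[
 M_j(v,z_j)-M_j(x^*,z_j)\ge M_j(v,y^*_j)-M_j(x^*,y^*_j).
\]
So at least half of them have such a $z_j$ for every $j$.
Summing over $j$ and applying~\eqref{eq:mono}, we see that these elements belong to $E(x^*)$.
Thus $x^*$ is a pivot.

The procedure therefore chooses some pivot $x$.
If $x=x^*$, we are done.
If $(x^*,y^*_j)$ is locked with $(x,z_j)$ for some $j$ and some $z_j\in K_j(x)$, then the induction hypothesis applies to the corresponding call in line~\ref{line:lock}.

Otherwise, for every $j$ and every $z_j\in K_j(x)$,
\[
 M_j(x,z_j)-M_j(x^*,z_j)\ge M_j(x,y^*_j)-M_j(x^*,y^*_j).
\]
Now $x^*$ beats $x$ at $y^*$.
Summing and applying~\eqref{eq:mono} again, $x^*$ beats $x$ at every $z\in K_1(x)\times\dots\times K_d(x)$.
Hence $x^*\notin E(x)$, and the induction hypothesis applies to the call in line~\ref{line:half}.
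\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Run $\mathit{search}(X,\emptyset,\dots,\emptyset)$, and interrupt it as soon as it has made $|X|$ outputs, counted with repetition.
A call has children only if it makes an output, and then it has at most $Q+1$.
So the run takes polynomial time.

If the run is interrupted, return $X$.
In this case Lemma~\ref{lem:count} gives $|X|\le\sqrt{|X|}\,(8Q)^{d\rho}$, that is, $|X|\le(2^{15}d^4)^{2d\rho}$.
Otherwise the outputs form a proper subset $X'$ of $X$, which contains every winner by Lemma~\ref{lem:correct}.
Every context has the same winner in $X'$ as in $X$, so we replace $X$ by $X'$ and repeat.
There are at most $|X|$ repetitions.
\end{proof}

Up to a factor $O(\log d)$ in the exponent, the size bound cannot be improved.

\begin{prop}\label{prop:tight}
For every even $d$ and every $N\ge2$, there are $d$ matrices of exchange rank $O(\log N)$ for which, with $M_0=0$, every shortlist has size $N^{d/2}$.
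\end{prop}

\begin{proof}
Let $A$ be an $N\times N$ matrix with zero diagonal and independent uniform bits elsewhere.
Obtain $A'$ by complementing the off-diagonal entries.
Two cells $(x,y)$ and $(x',y')$ of $A$ can be locked only if $A(x,y')$ or $A(x',y)$ is $1$.
For $p$ cells in distinct rows and columns, these $\binom p2$ events are independent.
So $\rho(A)\ge p$ with probability at most $N^{2p}(3/4)^{\binom p2}$, and the same holds for $A'$.
Hence we can choose $A$ so that both ranks are $O(\log N)$.

Let $X=[N]^{d/2}$, $M_{2i-1}(x,y)=A(x_i,y)$ and $M_{2i}(x,y)=A'(x_i,y)$.
At the context $(x_1,x_1,x_2,x_2,\dots)$, the only element of cost zero is $x$.
\end{proof}

\subsection{From Shortlists to Plans}\label{sec:plans}

\begin{thm}\label{thm:fpt}
An instance $W$ of \vwsp whose attribute constraints have total arity $\ell$ and tables of exchange rank at most $\rho$ can be solved in time
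\[
 2^{k\log k}\,(\ell+1)^{O(\rho\ell)}\,|W|^{O(1)}.
\]
The algorithm is deterministic and is not given $\rho$.
\end{thm}

\begin{proof}
As in~\cite{CrGuKa15}, we enumerate the at most $k!$ patterns with at most $n$ blocks, and find a best plan for each.
Fix a pattern $P$.
The plans with pattern $P$ are the injective assignments of users to its blocks, and $w_0$ is constant on them.

For a block $T$, let $d_T$ be the number of attribute constraints that involve a step of $T$, and call $T$ \emph{active} if $d_T>0$.
Note that $\sum_Td_T\le\ell$.
Let $T$ be active, and put $M_0(u)=\omega(T,u)$.
For each of its $d_T$ constraints, with table $f$, let $I=\{i:s_i\in T\}$ and form the matrix
\[
 (u,y)\longmapsto f_I\bigl((\alpha_i(u))_{i\in I},\,y\bigr).
\]
Its rows are copies of rows of $f_I$, so its exchange rank is at most $\rho$.
Once the users of the other blocks are fixed, they determine a context $y$.
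Up to a constant, the weight of the plan that gives $T$ to a further user $u$ is then $F(u,y)$.

Using Theorem~\ref{thm:short}, compute a shortlist $Z_1$ for $X=U$, then a shortlist $Z_2$ for $X=U\setminus Z_1$, and so on.
Stop after $Z_k$, or earlier if no users remain.
Let $Z(T)$ be the union of these disjoint sets.

We claim that some best plan with pattern $P$ gives every active block $T$ to a user in $Z(T)$.
Suppose that a best plan gives $T$ to $u\notin Z(T)$.
Then all $k$ shortlists were computed, each from a set containing $u$.
The other blocks occupy at most $k-1$ users, so some $Z_i$ contains none of them.
This $Z_i$ contains a user $u'$ with $F(u',y)\le F(u,y)$ in the current context.
Giving $T$ to $u'$ preserves the pattern and does not increase the weight.
Treating the active blocks in turn proves the claim.

We try all injective assignments of the active blocks to users in their sets $Z(T)$.
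Their number is at most
\[
 \prod_{T\text{ active}}k\,(2^{15}d_T^4)^{2d_T\rho}\le k^\ell(\ell+1)^{O(\rho\ell)}.
\]
The other blocks incur only authorisation weights, so the Hungarian method~\cite{Ku55} assigns them optimally to the remaining users.
Finally, $k^\ell\le e^k\ell!$ and $k!\,e^k\le e\sqrt k\,k^k$, which gives the stated time.
\end{proof}

Since the patterns are treated separately, the proof also works when the tables and attribute maps depend on the pattern.

\section{A Dichotomy for Constraint Languages}\label{sec:dich}

We say that a language has \emph{bounded tropical rank} if, for each $a$, there is a common bound on $\tau(f)$ for all its tables of arity $a$.
The bound may depend on $a$.

\begin{thm}\label{thm:dich}
Let $\Gamma$ be a hereditary language, and let the parameter be $k+\ell$.
\begin{enumerate}
\item If $\Gamma$ has bounded tropical rank, then \textsc{Valued WSP}$(\Gamma)$ has a strong FPT algorithm.
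\item Otherwise it has no strong FPT algorithm, assuming non-uniform $\mathrm{FPT}\ne\mathrm{W[1]}$.
If, in addition, only finitely many weights occur in $\Gamma$, then it is W[1]-hard.
\end{enumerate}
Both lower bounds hold even when $\omega$ is additive and there are no user-independent constraints.
\end{thm}

We will use the following theorem of Frank and Tardos~\cite{FrTa87}.
For every $\lambda\in\Q^p$ and every positive integer $B$, there is $\bar\lambda\in\mathbb Z^p$ with $\|\bar\lambda\|_\infty\le2^{4p^3}B^{p(p+2)}$ such that $\lambda\cdot b$ and $\bar\lambda\cdot b$ have the same sign for all $b\in\mathbb Z^p$ with $\|b\|_1<B$.

\begin{proof}
Every table in an instance has arity at most $\ell$, so the first part follows from Proposition~\ref{prop:ranks} and Theorem~\ref{thm:fpt}.

For the second part, there is an arity $a$ such that, for every $N$, some $f\in\Gamma$ of arity $a$ has a matrix $f_I$ with a locked set $(x_1,y_1),\dots,(x_N,y_N)$.
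Since $\Gamma$ is hereditary, we may discard the attribute values that do not occur in these cells.
Then $f$ has at most $N^a$ entries.
Let $\Lambda$ be the largest of them.

\emph{Equality tests.}
Take two steps $s,s'$ and any two maps $\beta,\beta':U\to[N]$.
Write $i=\beta(\pi(s))$ and $j=\beta'(\pi(s'))$.
Placing $s$ in the arguments belonging to $I$ and $s'$ in the others, we obtain an attribute constraint of weight $f_I(x_i,y_j)$.
Reversing the roles gives one of weight $f_I(x_j,y_i)$.
We also add $\Lambda-f_I(x_i,y_i)$ to the authorisation weight of $s$, and $\Lambda-f_I(x_j,y_j)$ to that of $s'$.
The four terms sum to $2\Lambda$ if $i=j$.
They sum to more if $i\ne j$, because the two cells are locked.
We call this gadget a \emph{test}, and say that it \emph{passes} if $i=j$.

\emph{The reduction.}
Let $G$ be a graph on $[N]$ with at least one edge, and let $\kappa\ge3$.
The users are the ordered pairs of adjacent vertices.
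There is a step $s_{pq}$ for all $1\le p<q\le\kappa$.
Giving $s_{pq}$ to $(v,v')$ proposes $v$ as the $p$th vertex of a clique and $v'$ as the $q$th.
For every two steps that share an index, we test that their proposals for this index agree.
Some plan passes all the tests if and only if $G$ has a $\kappa$-clique.
This happens exactly when the optimum is $2\Lambda$ times the number of tests.
Moreover, $k+\ell=O(a\kappa^3)$.

\emph{Strong algorithms.}
Suppose there is a strong FPT algorithm.
Given $f$ and the locked set, we can build the instance, solve it and compare the optimum with the threshold in at most $J=g(\kappa)N^{O(1)}$ operations, for some $g$.
Every weight formed in this computation is an integer combination of the entries of $f$, with coefficients of total absolute value at most $2^J$.
Replace the vector of entries by the vector of Frank and Tardos for $B=2^J+1$.
No sign test changes its outcome, and all numbers now have length polynomial in $N^a$ and $J$.
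The new entries and the locked set depend only on $N$ and $\kappa$.
Building them into circuits gives circuits for \textsc{Clique} of size $g'(\kappa)N^{O(1)}$, for some $g'$.

\emph{Finitely many weights.}
It suffices to construct $f$ and the locked set in time polynomial in $N$.
Regard the locked cells as $a$-tuples $t^1,t^2,\dots$.
By Ramsey's theorem, a sufficiently large locked set has a subset of any prescribed size with two properties.
First, $f(t_1^{i_1},\dots,t_a^{i_a})$ depends only on the order type of $(i_1,\dots,i_a)$, including equalities.
Second, each map $i\mapsto t_j^i$ is constant or injective.
There are finitely many possibilities for these data and for $I$, so one of them occurs for all $N$.
It describes explicit tables of size at most $N^a$, which belong to $\Gamma$ because $\Gamma$ is hereditary.
\end{proof}

The same tests explain our choice of parameter.
The next statement is the valued counterpart of~\cite[Theorem~4.4]{JoLaVlWa25}.

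\begin{prop}\label{prop:k}
With parameter $k$ alone, \textsc{Valued WSP}$(\Gamma)$ is FPT if every table in $\Gamma$ is separable, and W[1]-hard otherwise.
\end{prop}

\begin{proof}
Separable tables can be absorbed into $\omega$, which reduces the problem to the case $\ell=0$.
If $\rho(f)=1$, then the two diagonals of every $2\times2$ submatrix of every $f_I$ have equal sums.
The effect of changing one argument is then independent of the other arguments, so $f$ is separable.
Hence a non-separable table has two locked cells, and provides equality tests for single bits.
In the reduction above, compare two vertices using $\lceil\log N\rceil$ such tests.
\end{proof}

\section{Combining Constraints of Low and High Rank}\label{sec:hybrid}

Constraints of high rank need not cause hardness if they are arranged in a tree-like way.
We now show that, for binary constraints, this is the only further source of tractability.
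Throughout this section, $\omega$ is additive and $w_0=0$.
Separation of duty remains available, as a table of exchange rank at most~3.

\begin{df}
A \emph{template} is a loopless multigraph $G$ on a set of steps, with a binary table on each edge.
An \emph{instance} of the template is obtained by choosing users, attribute maps for the two ends of each edge, and additive authorisation weights.
We write $G_{>r}$ for the spanning subgraph formed by the edges whose tables have tropical rank greater than $r$.
\end{df}

\begin{thm}\label{thm:dp}
Suppose we are given an instance $W$ of a template $G$, and a spanning subgraph $H$ of $G$ of treewidth at most $t$.
Then $W$ can be solved in time $(\ell+1)^{O(\rho\ell)}|W|^{O(t+1)}$, where $\rho\ge1$ bounds the exchange rank of the tables outside $H$.
The algorithm is not given $\rho$.
\end{thm}

\begin{proof}
In time $k^{O(t+1)}$, find a rooted tree decomposition of $H$ of width at most $t$, with polynomially many nodes, at most two children per node and an empty root bag.
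For a node $z$ with bag $B_z$, let $S_z$ be the set of steps that occur in bags below $z$ but not in $B_z$.
Let $O_z=S\setminus(S_z\cup B_z)$.
No edge of $H$ joins $S_z$ to $O_z$.

For every $\beta:B_z\to U$, we compute a set $Z(z,\beta)$ of $(\ell+1)^{O(\rho\ell)}$ maps $S_z\to U$ with the following property.
For every $\gamma:O_z\to U$, some member of $Z(z,\beta)$ minimises $w(\phi\cup\beta\cup\gamma)$ over all $\phi:S_z\to U$.
At a leaf we take the empty map.
At the root, the set contains an optimal plan.

At an internal node $z$, form a set $X$ of maps $S_z\to U$ by making the following choices in all possible ways.
For each child $z'$, assign users to $B_{z'}\setminus B_z$.
Together with $\beta$, this determines a map $\beta'$ on $B_{z'}$, and we choose a member of $Z(z',\beta')$.
Then $|X|\le n^{2t+2}(\ell+1)^{O(\rho\ell)}$.
The set $X$ contains a minimiser for every $\gamma$.
Indeed, starting from any minimiser, we can replace its restriction to each $S_{z'}$ in turn by a stored map without increasing the weight.

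It remains to shrink $X$.
Let $M_0(\phi)$ be the sum of the terms of $w$ that involve only steps in $S_z\cup B_z$.
Each edge between $S_z$ and $O_z$ gives a matrix with rows $X$ and columns $U$.
Such an edge lies outside $H$, so the matrix has exchange rank at most $\rho$.
The other terms of $w$ do not depend on $\phi$.
We let $Z(z,\beta)$ be the shortlist given by Theorem~\ref{thm:short}, or a single minimiser of $M_0$ if there is no such edge.
\end{proof}

A class of templates is \emph{hereditary} if it is closed under replacing tables by non-empty submatrices.
It has \emph{essentially bounded treewidth} if there are a constant $t$ and a function $h$ such that, for every template in the class, $G_{>h(k+\ell)}$ has treewidth at most $t$.

\begin{thm}\label{thm:hybrid}
Assume non-uniform $\mathrm{FPT}\ne\mathrm{W[1]}$, and let $\mathcal T$ be a hereditary class of templates.
Then \vwsp on the instances of templates in $\mathcal T$ has a strong FPT algorithm, with parameter $k+\ell$, if and only if $\mathcal T$ has essentially bounded treewidth.
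\end{thm}

\begin{proof}
Suppose that $t$ and $h$ exist.
Run the algorithm of Theorem~\ref{thm:dp} in parallel for all of the at most $2^\ell$ spanning subgraphs of treewidth at most $t$, and stop when one run finishes.
Every run is correct.
By Proposition~\ref{prop:ranks}, the run for $G_{>h(k+\ell)}$ takes FPT time.

For the converse we adapt the grid reduction of~\cite{GrScSe01}.
Suppose that $\mathcal T$ does not have essentially bounded treewidth, and fix $\kappa\ge2$.
By the excluded grid theorem~\cite{RoSe86}, there is $t$ such that every graph of treewidth greater than $t$ has the $\kappa\times\kappa$ grid as a minor.
No function $h$ works for this $t$.
So there is a value of $k+\ell$ such that, for every $r$, some template with this value has $G_{>r}$ of treewidth greater than $t$.
Only finitely many multigraphs have this value.
Hence there are a fixed $G$, and a fixed subgraph $H$ of treewidth greater than $t$, such that for every $r$ some template in $\mathcal T$ on $G$ has $H\subseteq G_{>r}$.

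Consider an instance of \textsc{Clique} on $[N]$, and take $r=N^2$.
By heredity, we may assume that the tables on $H$ are tropically non-singular of order $N^2$, and that all other tables have a single entry.
Let $A$ be a table on $H$, indexed so that its optimal assignment is the diagonal.
The diagonal stays optimal if we decrease all other entries by a small $\varepsilon>0$.
Duality for the assignment problem then gives rationals $b_i$ and $b'_j$ such that $A(i,j)+b_i+b'_j$ is constant on the diagonal and strictly larger elsewhere.
After adding constants, these rationals are non-negative and can serve as authorisation weights.
Thus any edge of $H$ can be used as an equality test.

The users are the pairs $(v,v')\in[N]^2$.
Fix a model of the grid in $H$, with branch sets $V_{pq}$ for $p,q\in[\kappa]$.
On the edges of $H$ inside a branch set, test equality of users.
On one edge of $H$ between $V_{pq}$ and $V_{p,q+1}$, test equality of first components.
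On one edge of $H$ between $V_{pq}$ and $V_{p+1,q}$, test equality of second components.
Give all other edges constant attribute maps.
Finally, charge an authorisation penalty of $1$ for giving a step of $V_{pq}$ to $(v,v')$, unless $p=q$ and $v=v'$, or $p\ne q$ and $v$ is adjacent to $v'$.

A plan passes all tests without penalty exactly when it gives each $V_{pq}$ to $(v_p,v_q)$ for some clique $v_1,\dots,v_\kappa$.
So comparing the optimum with a known threshold decides \textsc{Clique}.
The parameter depends only on $\kappa$, while the tables and the numbers $b_i,b'_j$ depend only on $N$ and $\kappa$.
Apply the theorem of Frank and Tardos to the vector consisting of these numbers, the table entries and $1$.
As in the proof of Theorem~\ref{thm:dich}, a strong FPT algorithm would give circuits of FPT size for \textsc{Clique}.
\end{proof}

\section{Related Work}\label{sec:related}

Patterns and user-independent constraints are due to Cohen \emph{et al.}~\cite{CoCrGaGuJo14}.
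The valued problem, set-authorisation weights and the use of the Hungarian method come from~\cite{CrGuKa15}.
WSP is also FPT for class-independent constraints~\cite{CrGaGuJoWa15} and for certain seniority constraints~\cite{CrCrGuJoRa13}.
Those results rely on all constraints referring to one common structure on the users.
They are consistent with Theorem~\ref{thm:dich}, in which different constraints may read unrelated attributes.

The closest work on workflows is that of Karapetyan and Gutin~\cite{KaGu21}.
They solve WSP with few user-dependent constraints of small \emph{branching factor}.
For each pattern, such a constraint is a union of few Cartesian products, so it falls under our first example.
Bounded rank is much more general, even without weights.
For instance, the incidence matrix of a projective plane of order $p$, with $N=p^2+p+1$ points, has bounded rank by our second example.
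Its all-zero submatrices have at most $N^2/p$ cells, by the standard eigenvalue bound~\cite{Ha95}, and at least half of its entries are zero.
So $\Omega(\sqrt N)$ products are needed to cover the permitted pairs.

Jonsson \emph{et al.}~\cite{JoLaVlWa25} apply relations through unary maps, with the number of variables as the only parameter.
For unrestricted maps, they find that only essentially unary languages are tractable.
Counting the constraints in the parameter is what makes rank relevant.
The dichotomies of Kolmogorov and \v{Z}ivn\'y~\cite{KoZi13} and Thapper and \v{Z}ivn\'y~\cite{ThZi16} concern the opposite regime for valued constraints, with a fixed domain and many variables.
When all tables are allowed on every edge, the criterion of Theorem~\ref{thm:hybrid} becomes the treewidth criterion of Grohe, Schwentick and Segoufin~\cite{GrScSe01}.

Shortlists resemble representative sets~\cite{BoCyKrNe15,FoLoPaSa16}, and the proof of Theorem~\ref{thm:dp} uses them in the customary way.
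In that literature, partial solutions carry weights, but compatibility with a context is a yes/no condition with a linear representation.
Here the interaction itself is weighted, and no representation is assumed.
Measuring progress by a growing obstruction follows the semi-ladder algorithm of Fabia\'nski \emph{et al.}~\cite{FaPiSiTo19}, who also prove Ramsey-type bounds for positive Boolean combinations of relations.
The new step is Lemma~\ref{lem:correct}, which uses the committees of~\cite{JiMuWa20} to handle sums of costs that can offset one another.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the tractability of \vwsp extends from user-independent constraints to attribute constraints of bounded tropical rank, when their total arity is part of the parameter.
For hereditary languages and strong algorithms, it extends no further unless non-uniform $\mathrm{FPT}\ne\mathrm{W[1]}$ fails.

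Several questions remain.
Our running times are single-exponential in the exchange rank, but their dependence on the tropical rank passes through a Ramsey number, and a better bound in Proposition~\ref{prop:ranks} would be of independent interest.
Theorem~\ref{thm:hybrid} is limited to binary constraints.
In higher arity, one table can have low rank across some splits of its arguments and high rank across others, and we do not know the right criterion.

Finally, we have not implemented the algorithms, and our constants are large.
The procedure of Theorem~\ref{thm:short}, however, is correct and runs in polynomial time for tables of any rank.
It could therefore be tried as a preprocessing step for branch-and-bound or mixed integer programming solvers.

\end{document}
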